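\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\av}{av}
\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\spike}{sp}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fhat}{\widehat f}

\title{The phase transition of $\ell_p$-based Laplacian regularization\\ on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ random vertices of a weighted graph with $N$ vertices are labeled, and that the labels are extended by minimizing the $\ell_p$ norm of the gradient. On geometric random graphs in dimension $d$, the solution changes from spiky to smooth at $p=d$. We determine what replaces this rule when there is no geometric model. Assign lengths of unit $p$th moment to the edges, and let $L(m)$ be the largest achievable mean distance from a vertex to its $m$ nearest vertices. We prove that on every finite connected weighted graph, the average resistance associated with the $\ell_p$ penalty equals $\sum_m (L(m)/m)^{p/(p-1)}$, up to factors depending only on $p$. A distributional form of this formula gives a necessary and sufficient condition for the spikes to vanish, for every sequence of graphs, every $1<p<\infty$ and every $2\le n=o(N)$. The role of $d$ is played by the least volume growth exponent attainable by changing the edge lengths. We also obtain finite-sample bounds on the shape and the error of the solution, and we characterize recurrence and $p$-parabolicity of bounded-degree unimodular random graphs by volume growth. For the last problem, the known growth conditions were only sufficient.
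\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning spreads a few observed labels over a similarity graph by minimizing a roughness penalty. Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices and edge weights $c_e>0$. For an edge $e=\{a,b\}$ write $\nabla f(e)=|f(a)-f(b)|$. Given labels $(y_x)_{x\in O}$ on a set $O$ of $n$ vertices, and $1<p<\infty$, the $\ell_p$-based interpolant is
\begin{equation}\label{eq:interp}
\fhat=\arg\min\big\{J(f): f(x)=y_x\text{ for }x\in O\big\},\qquad J(f)=\sum_{e\in E}c_e\,\nabla f(e)^p .
\end{equation}
The case $p=2$ is the method of Zhu, Ghahramani and Lafferty \cite{ZGL}. It can fail when labels are scarce: the solution fits each label with an isolated spike and is nearly flat elsewhere \cite{NSZ}.

El Alaoui, Cheng, Ramdas, Wainwright and Jordan \cite{ECRWJ} computed the limit of $J$ on geometric random graphs in dimension $d$. They predicted from it that the solution degenerates for $p\le d$ and is continuous for larger $p$. Slep\v{c}ev and Thorpe \cite{ST} proved this, and found that the bandwidth $h$ must also satisfy $Nh^p\to0$.

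The paper \cite{ECRWJ} closes with three questions. What happens when $n$ grows with $N$? How much of the picture depends on the geometric model, and what can be said at finite size on general graphs? What should guide the choice of $p$ when the dimension is unknown? The later work that we know of on the threshold retains a Euclidean or manifold model. Without one there is no limiting differential equation, and the obvious notion of dimension gives the wrong answer. For example, a binary tree has exponential volume growth, yet its spikes vanish for every $p>1$.

\paragraph{Our contributions:}
We show that one series governs the transition on all graphs. Put $q=p/(p-1)$. Let $L(m)$ be the largest mean distance from a vertex to its $m$ nearest vertices that edge lengths of unit $p$th moment can produce. Let $R(x,y)$ be the $q$-resistance of Alamgir and von Luxburg \cite{AvL}, which is the effective resistance when $p=2$. Our first result is that
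\begin{equation}\label{eq:main}
\frac1{N^2}\sum_{x,y\in V}R(x,y)\;\asymp\;\sum_{m=1}^N\Big(\frac{L(m)}m\Big)^{q}
\end{equation}
for every connected weighted graph, with constants depending only on $p$. On a $d$-dimensional grid $L(m)\asymp m^{1/d}$, and the series diverges exactly when $p\ge d$.

An average can be dominated by a few atypical vertices, so \eqref{eq:main} alone does not decide what happens at randomly placed labels. Our second result does. The spikes vanish if and only if edge lengths of bounded total cost make a corresponding series diverge at most vertices. This holds at every growth rate $n=o(N)$. It follows that the comparison of $p$ with $d$ survives on all graphs, once $d$ is replaced by the least growth exponent over all normalized choices of edge lengths.

Optimizing edge lengths in this way is an idea of Biswal, Lee and Rao \cite{BLR}, Kelner, Lee, Price and Teng \cite{KLPT}, and Lee \cite{Lee1,Lee2}. They used good lengths to construct functions of low energy. The main new step here is a converse that loses only a constant factor and needs no assumption on the graph. It also yields an exact criterion for recurrence of unimodular random graphs, which contains Lee's sufficient condition.

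\section{Graph model and growth profile}

Throughout, $C$ denotes a constant depending only on $p$, which may change from line to line. The constants in $\asymp$ are of the same kind unless stated otherwise. We write $\av_x$ for the uniform average over $x\in V$. The labeled set $O$ is a uniformly random subset of size $n$, and the graph is arbitrary. The weights $w_e$ of \cite{ECRWJ} correspond to $c_e=w_e^p$. When we vary $p$, we keep $c$ fixed.

\paragraph{Lengths.}
A \emph{length function} is a map $\ell:E\to[0,\infty)$. It has a shortest-path pseudometric $d_\ell$, and we set
\[
\|\ell\|=\Big(\frac1N\sum_e c_e\,\ell(e)^p\Big)^{1/p},\qquad
r_\ell(x,m)=\min_{|S|=m}\ \frac1m\sum_{z\in S}d_\ell(x,z).
\]
Thus $r_\ell(x,m)$ is the mean distance from $x$ to its $m$ nearest vertices, $x$ included. It is nondecreasing in $m$ and $1$-Lipschitz in $x$ for $d_\ell$. As a function of $\ell$ it is monotone, homogeneous and concave. The definition and Markov's inequality give
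\begin{equation}\label{eq:balls}
\big|\{z:d_\ell(x,z)<r_\ell(x,m)\}\big|<m,\qquad
\big|\{z:d_\ell(x,z)\le 2r_\ell(x,m)\}\big|\ge m/2 .
\end{equation}
The \emph{growth profile} and its series are
\[
L(m)=\max_{\|\ell\|\le1}\ \av_x r_\ell(x,m),\qquad
W(M)=\sum_{m=1}^M\Big(\frac{L(m)}m\Big)^q .
\]

\paragraph{Gauges.}
The best lengths may differ from one scale to another. Borrowing a word from \cite{Lee1}, we call a sequence $(\ell_1,\dots,\ell_M)$ of length functions a \emph{gauge of range $M$}. Its \emph{cost} is $(\sum_m\|\ell_m\|^p)^{1/p}$, and the \emph{depth} of a vertex is
\[
T(x)=\sum_{m=1}^M\frac{r_{\ell_m}(x,m)}m .
\]
The gauge is \emph{monotone} if $\ell_1\ge\dots\ge\ell_M$. H\"older's inequality and its equality case show that
\begin{equation}\label{eq:holder}
\max\big\{\av_xT(x):\text{ range }M,\text{ cost}\le1\big\}=W(M)^{1/q}.
\end{equation}

\section{Resistance formula and criterion for spikes}

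For $x\ne y$, let $u_{xy}$ be the interpolant of the labels $1$ at $x$ and $0$ at $y$. Define $R(x,y)=J(u_{xy})^{-1/(p-1)}$ and $R(x,x)=0$. Then every function $f$ satisfies
\begin{equation}\label{eq:res}
|f(x)-f(y)|\le R(x,y)^{1/q}J(f)^{1/p}.
\end{equation}
We also need a local resistance. A \emph{bump at $x$ of width $M$} is a function $f\ge0$, possibly zero, such that $\sum_zf(z)\le Mf(x)$. For $M<N$, let $R_M(x)<\infty$ be the least number such that all these bumps satisfy
\begin{equation}\label{eq:locres}
f(x)\le R_M(x)^{1/q}J(f)^{1/p}.
\end{equation}

\begin{theorem}\label{thm:res}
For every finite connected weighted graph, every $1<p<\infty$ and every integer $1\le M\le N/2$,
\[
\av_{x,y}R(x,y)\asymp W(N)\qquad\text{and}\qquad C^{-1}\,W(M)\le\av_xR_M(x)\le C\,W(2M).
\]
\end{theorem}

The proof is in Appendix~\ref{app:res}. For $p=2$, the theorem says that the reciprocals of the nonzero Laplacian eigenvalues sum to $NW(N)$, up to absolute constants.

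To measure spikes, scale the weights so that
\begin{equation}\label{eq:norm}
\sum_{e\ni x}c_e\le1\qquad\text{for all }x\in V.
\end{equation}
For an unweighted graph, take $c_e$ to be the reciprocal of the maximum degree. The mean jump of the interpolant \eqref{eq:interp} at the labels is
\[
\spike(O,y)=\frac1n\sum_{x\in O}\sum_{e\ni x}c_e\,\nabla\fhat(e).
\]

\begin{theorem}\label{thm:spike}
Fix $1<p<\infty$. Consider any sequence of connected weighted graphs satisfying \eqref{eq:norm}, with $N\to\infty$ and $2\le n=o(N)$. The following are equivalent.
\begin{enumerate}
\item[(i)] The spikes vanish for all bounded labels: $\E\max_{y\in[-1,1]^O}\spike(O,y)\to0$.
\item[(ii)] They vanish for independent uniform signs $\sigma$: $\E\spike(O,\sigma)\to0$.
\item[(iii)] There are gauges of cost at most $1$ and range $o(N/n)$ such that the depth of a uniformly random vertex tends to infinity in probability.
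\end{enumerate}
When these hold, the gauges in (iii) can be taken monotone, and (i) holds for all larger $p$.
\end{theorem}

The proof, in Appendix~\ref{app:spike}, goes through non-asymptotic inequalities. Both theorems rest on the following equivalence between gauges and families of bumps.

\begin{proposition}\label{prop:key}
Let $G$ be a finite connected weighted graph.
\begin{enumerate}
\item[(a)] Given a gauge of range $M\le N$, there is a bump $f_x$ of width $M$ at each vertex $x$, such that $f_x(x)=T(x)/2$ and $(\av_xJ(f_x))^{1/p}$ is at most $2p$ times the cost.
\item[(b)] Given an integer $1\le M\le N/2$ and a bump $f_x$ of width $M$ at each vertex $x$, there is a monotone gauge of range $2M$ and cost at most $C(\av_xJ(f_x))^{1/p}$ such that
\begin{equation}\label{eq:key}
\sum_{x:\,T(x)\le t}f_x(x)\le C\sum_{x\in V}\min\{T(x),t\}\qquad\text{for all }t\in(0,\infty].
\end{equation}
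\end{enumerate}
\end{proposition}

\subsection{Main ideas of the proof}

Part (b) has to turn $N$ unrelated functions into lengths that serve all vertices at once. At scale $m$, we give an edge roughly the mean of the $m$ largest numbers among $\nabla f_x(e)$, $x\in V$. Hardy's inequality bounds the cost.

These lengths say little about any one $f_x$. They do bound the average increment of any $m$ of the functions along a common path. We therefore route the vertices through a hierarchy of centers, so that each path at scale $m$ is either shared by $m$ vertices or can be charged to $m/2$ vertices near its start. The remaining depth decreases along each route, so shallow vertices pass their charges only to other shallow vertices. This produces the truncation at $t$ in \eqref{eq:key}, which is what allows us to pass from averages to typical vertices. The details are in Appendix~\ref{app:key}.

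\section{Consequences and examples}

\subsection{The threshold is a dimension}

In the setting of Theorem~\ref{thm:spike}, call $D>0$ \emph{attainable} if there are lengths with $\|\ell\|\le1$, one function for each graph, and integers $M=o(N/n)$, such that
\[
\max_{m\le M}\ m^{-1/D}\,r_\ell(x,m)\to\infty\quad\text{in probability for uniform }x.
\]
In words, most vertices are the center of a ball of some radius $\varrho$ with $o(\varrho^D)$ vertices, at a scale below the spacing of the labels. Let $D_p\in[0,\infty]$ be the infimum of the attainable $D$. It is a finite-graph, in-probability variant of Lee's conformal growth exponent \cite{Lee1,Lee2}.

\begin{corollary}\label{cor:dim}
The spikes vanish if $p>D_p$, and they do not vanish if $p<D_p$.
\end{corollary}

\begin{proof}
Suppose that $D<p$ is attained by $\ell$. The gauge $\ell_m=m^{-1/D}\ell$, $m\le 2M$, has bounded cost. Keeping only the indices in $[m,2m)$ gives $T(x)\ge\frac12(2m)^{-1/D}r_\ell(x,m)$ for each $m\le M$. Thus (iii) holds after rescaling.

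Conversely, take monotone gauges satisfying (iii), and put $\ell=(\sum_m\ell_m^p)^{1/p}$. Then $\|\ell\|\le1$ and $\ell\ge m^{1/p}\ell_m$. For $D>p$,
\[
T(x)\le\Big(\sum_{m\ge1}m^{-1-1/p+1/D}\Big)\max_{m\le M}m^{-1/D}r_\ell(x,m),
\]
and the series converges. Hence $D_p\le p$.
\end{proof}

The case $p=D_p$ is decided by condition (iii). None of these quantities involves the label values or an embedding of the data. In particular, each $L(m)$ is the value of a convex program whose input is the unlabeled graph.

\subsection{Two labels are ignored for $p\le D$ and propagate for $p>D$}

Small jumps do not guarantee that a label influences many vertices. That depends on where the terms of the series are concentrated. Let $\E_*$ denote expectation over a pair $(x,y)$ drawn with probability proportional to $R(x,y)$. Write $u=u_{xy}$, and let $u^{(M)}$ be the $M$th largest value of $u$, counted with multiplicity.

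\begin{corollary}\label{cor:shape}
On every connected weighted graph, for $1\le M\le N/2$,
\[
\E_*\big[1-u^{(M)}\big]\le C\,\frac{W(2M)}{W(N)},\qquad
\E_*\Big[\av_{z,z'}|u(z)-u(z')|\Big]\le C\,\frac{L(N)}{N^{1/p}\,W(N)^{1/q}} .
\]
\end{corollary}

\begin{proof}
We have $0\le u\le1$. Put $s=1-u^{(M)}$ and $v=(u-u^{(M)})_+$. Then $v$ is a bump at $x$ of width $M$, and $v-su$ vanishes at $x$ and $y$. The increments of $v$ have the same sign as those of $u$ and are no larger. Testing the optimality condition of $u$ against $v-su$ therefore gives
\[
J(v)\le\sum_ec_e\nabla u(e)^{p-1}\nabla v(e)=sJ(u).
\]
Now \eqref{eq:locres} yields $sR(x,y)\le R_M(x)$. Averaging and applying Theorem~\ref{thm:res} proves the first bound.

Using $\nabla u$ as a length function gives $\av_{z,z'}|u(z)-u(z')|\le L(N)N^{-1/p}R(x,y)^{-1/q}$. By Jensen's inequality, $\E_*R^{-1/q}\le(\av_{x,y}R)^{-1/q}$. Theorem~\ref{thm:res} gives the second bound.
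\end{proof}

Suppose that a family of graphs has $L(m)\asymp m^{1/D}$ for $2\le m\le N$, and let the constants depend on the family. If $p\le D$, the second bound tends to zero, at rate $(\log N)^{-1/q}$ when $p=D$. The solution is then asymptotically constant on almost all of the graph. If $p>D$, the first bound becomes
\[
\E_*\big[1-u^{(M)}\big]\le C\,(M/N)^{\frac{p-D}{D(p-1)}} .
\]
A positive fraction of the graph then receives values near $1$, and by symmetry the same holds for $0$. Thus the dichotomy of \cite{ECRWJ}, including its endpoint, follows from the profile alone. In $\mathbb R^d$, substituting $M/N=\varrho^d$ gives the exponent $(p-d)/(p-1)$ of the fundamental solution.

\subsection{Two examples}

\paragraph{Geometric random graphs.}
Draw $N$ points from a density on $[0,1]^d$, $d\ge2$, that is bounded above and away from zero. Join points at distance at most $h\le1$, where $\Delta=Nh^d$ is at least a large multiple of $\log N$. Here constants may also depend on $d$ and the density. With high probability,
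\begin{equation}\label{eq:rgg}
L(m)\asymp1+(m/\Delta)^{1/d}\qquad(2\le m\le N).
\end{equation}
To see this, tile the cube by dyadic cells of side comparable to $h$, small enough that points in equal or adjacent cells are joined. By Chernoff's bound, every cell contains order $\Delta$ points. The choice $\ell\equiv1$ then gives the lower bound, at every vertex.

For the upper bound, group the cells into dyadic boxes of side $b\asymp1+(m/\Delta)^{1/d}$ cells, each containing at least $m$ points. Route each vertex to a uniform point of its box, one coordinate at a time, through a uniform point of each cell on the way. In expectation, a cell meets $O(b\Delta)$ routes and an edge carries $O(b/\Delta)=O(bc_e)$ routes. Hence $\sum_xr_\ell(x,m)\le Cb\sum_ec_e\ell(e)\le CbN\|\ell\|$.

Since constant lengths attain \eqref{eq:rgg} at every vertex, condition (iii) says that $W(M)\to\infty$ for some $M=o(N/n)$. Summing the series gives three cases for $2\le n=o(N)$. For $p<d$, the spikes never vanish. For $p=d$, they vanish if and only if $\Delta=o(\log^{d-1}(N/n))$. For $p>d$, they vanish if and only if $Nh^pn^{p/d-1}\to0$. For fixed $n$, the last condition is that of \cite{ST}.

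\paragraph{Binary trees.}
In the complete binary tree, let $\ell_m$ be the indicator of the edges just above the maximal descendant subtrees with at most $m/2$ vertices. Then $\|\ell_m\|^p\le C/m$, and $r_{\ell_m}(x,m)\ge1/2$ inside those subtrees. The gauge of range $M$ costs $O((\log M)^{1/p})$ and gives most vertices depth at least of order $\log M$. So the spikes vanish for all $p>1$ and all $n=o(N)$.

\subsection{Recurrence is a growth condition}

A random rooted graph $(G,o)$ is \emph{unimodular} if it obeys the mass-transport principle: $\E\sum_xF(G,o,x)=\E\sum_xF(G,x,o)$ for all measurable, isomorphism-invariant $F\ge0$ \cite{AL}. The definition applies also to graphs with marks. It covers all local limits of finite graphs with a uniform root.

An infinite graph with $c\equiv1$ is \emph{$p$-parabolic} if finitely supported functions with $f(o)=1$ can have arbitrarily small $J(f)$. For $p=2$ this is equivalent to recurrence of simple random walk.

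\begin{theorem}\label{thm:uni}
Let $(G,o)$ be an infinite connected unimodular random graph with uniformly bounded degrees, and let $1<p<\infty$. Then $G$ is almost surely $p$-parabolic if and only if there are length functions $\ell_1,\ell_2,\dots$, jointly unimodular with $(G,o)$, such that
\[
\sum_{m\ge1}\E\sum_{e\ni o}\ell_m(e)^p<\infty\qquad\text{and}\qquad\sum_{m\ge1}\frac{r_{\ell_m}(o,m)}m=\infty\quad\text{almost surely.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:uni}. Lee's gauged growth condition \cite{Lee1,Lee2} provides, for each large $m$, lengths of bounded $p$th moment for which $r(o,m)$ is at least a constant times $m^{1/p}$. Dividing them by $m^{1/p}\log m$ gives a sequence as in the theorem.

\section{Prediction error on general graphs}

The series also controls the error of the learner. Let $\mathcal F_B$ be the set of targets $f^*:V\to[-1,1]$ with $\|\nabla f^*\|\le B$, and let $\fhat$ interpolate $f^*$ on $O$.

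\begin{theorem}\label{thm:risk}
On every connected weighted graph, for every integer $M$ with $N/n\le M\le N/4$,
\[
\E\sup_{f^*\in\mathcal F_B}\av_x|\fhat(x)-f^*(x)|\le C\,B\,M^{1/p}\,W(4M)^{1/q}+2e^{-nM/(8N)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:risk}. If $L(m)=O(m^{1/D})$ and $p\ne D$, then for large $n$ the choice $M=\lceil8(N/n)\log n\rceil$ gives an error of order at most
\[
B\Big(\frac{N\log n}n\Big)^{1/\min\{p,D\}}+\frac1n .
\]
The exponent improves with $p$ until $p$ reaches the dimension, and then stops improving.

Neither exponent can be lowered in general, as two targets that vanish on $O$ show. Under \eqref{eq:norm}, the class contains $\min\{1,B(N/n)^{1/p}\}\mathbf 1_{V\setminus O}$. For $\|\ell\|\le1$ it also contains $\min\{1,Bd_\ell(\cdot,O)\}$. By \eqref{eq:balls}, the latter has expected error at least $\frac12\av_x\min\{1,Br_\ell(x,\lfloor N/2n\rfloor)\}$.

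\section{Related work}

Degeneracy for $p=2$ was identified in \cite{NSZ}, and a transition for resistances of geometric graphs was found in \cite{AvL}. After \cite{ECRWJ,ST}, Calder \cite{Calder} treated the game-theoretic $p$-Laplacian, and Calder, Slep\v{c}ev and Thorpe \cite{CST} studied growing numbers of labels taken from a smooth function. These works assume a Euclidean sampling model. Theorem~\ref{thm:spike} concerns arbitrary bounded labels, so its label-rate conditions differ from those of \cite{CST}.

The closest work is on metric uniformization. Our $L(m)$ is an averaged $\ell_p$ form of the spreading constants of \cite{BLR,KLPT}, which bound Laplacian eigenvalues from above. Lee \cite{Lee1,Lee2} showed that gauged conformal growth implies recurrence or $p$-parabolicity, extending results of Benjamini and Schramm \cite{BS} and Benjamini and Curien \cite{BC}. He also showed that his growth exponent alone cannot decide parabolicity, and that his bound on spectral dimension can be reversed under a homogeneity assumption but not in general. Proposition~\ref{prop:key}(a) is a multiscale version of the test-function arguments in this literature. To our knowledge part (b), and the two-sided statements that follow from it, are new. For compact metric spaces, a related link between a critical exponent and conformal dimension was established by Carrasco Piaggio \cite{CP}.

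Duffin's extremal length \cite{Duffin} computes a resistance using a separate length function for each pair of terminals. In \eqref{eq:main}, one length function per scale serves all pairs. Series built from isoperimetric profiles bound resistances from above \cite{BK,LMS}. For Cayley graphs, Varopoulos \cite{Var} characterized recurrence by ordinary volume growth, and Theorem~\ref{thm:uni} can be read as an analogue for unimodular graphs. In Appendix~\ref{app:key}, the selection of centers is the filtering rule used for facility location \cite{CGTS}, and the routing resembles buy-at-bulk network design \cite{GMM}.

\section{Conclusion and open problems}

The transition found in \cite{ECRWJ} does not depend on the geometric model. On any graph, spikes are controlled by how slowly balls can be made to grow under a budget on the edge lengths, and one series measures this up to constants.

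Two questions remain open. First, our criterion is exact for jumps at the labels. For collapse of the whole solution to a constant, Corollary~\ref{cor:shape} settles the case of two resistance-weighted labels and a polynomial profile, and gives only sufficient conditions otherwise. Second, we have not treated the other side of the tradeoff in \cite{ECRWJ}, the loss of sensitivity to the data as $p$ grows. A model-free measure of that loss would turn our lower limit on $p$ into a full selection rule.

\appendix

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

We use Hardy's inequality in the following form. If $g\ge0$ is a function on $V$ and $g^{**}(m)$ is the mean of its $m$ largest values, then for $s>1$,
\begin{equation}\label{eq:hardy}
\sum_mg^{**}(m)^s\le\Big(\frac s{s-1}\Big)^s\sum_xg(x)^s .
\end{equation}

\subsection{Proof of part (a)}

Define
\[
\phi_{x,m}(z)=\Big(\tfrac12r_{\ell_m}(x,m)-d_{\ell_m}(x,z)\Big)_+,\qquad f_x=\sum_{m\le M}\frac{\phi_{x,m}}m .
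\]
Then $f_x(x)=T(x)/2$. The function $\phi_{x,m}$ is largest at $x$, and by \eqref{eq:balls} it is nonzero at fewer than $m$ vertices. Hence $\sum_zf_x(z)\le\sum_m\phi_{x,m}(x)\le Mf_x(x)$.

If $\phi_{x,m}(z)>0$, the Lipschitz property gives
\[
r_{\ell_m}(z,m)\ge r_{\ell_m}(x,m)-d_{\ell_m}(x,z)>d_{\ell_m}(x,z).
\]
For a given $z$, this can hold for fewer than $m$ vertices $x$, again by \eqref{eq:balls}. So for a fixed edge $e$, the number $\nabla\phi_{x,m}(e)$ is nonzero for at most $2m$ vertices $x$, and it never exceeds $\ell_m(e)$. For $g\ge0$, H\"older's inequality and \eqref{eq:hardy} with $s=q$ give
\[
\sum_xg(x)\nabla f_x(e)\le2\sum_m\ell_m(e)g^{**}(m)\le2p\Big(\sum_m\ell_m(e)^p\Big)^{1/p}\Big(\sum_xg(x)^q\Big)^{1/q}.
\]
By duality,
\begin{equation}\label{eq:edge}
\sum_x\nabla f_x(e)^p\le(2p)^p\sum_m\ell_m(e)^p .
\end{equation}
Multiply by $c_e/N$ and sum over the edges.\qed

\subsection{Proof of part (b)}

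\paragraph{Step 1: the gauge.}
Let $\omega_j(e)$ be the mean of the $j$ largest numbers among $\nabla f_x(e)$, $x\in V$. Then $\omega_j$ is nonincreasing in $j$, and $j\omega_j$ is nondecreasing. Put $\gamma=1/(2p)$ and
\[
\ell_m(e)=\max_{m\le j\le2M}(j/m)^\gamma\,\omega_j(e)\qquad(1\le m\le2M).
\]
For $m\le m'\le2M$ we have
\begin{equation}\label{eq:reg}
(m/m')\,\ell_m\le\ell_{m'}\le(m/m')^\gamma\,\ell_m .
\end{equation}
The right inequality is immediate, and shows that the gauge is monotone. For the left one, consider the terms $m^{1-\gamma}j^\gamma\omega_j$ whose maximum is $m\ell_m$. If $j\ge m'$, the term increases when $m$ is replaced by $m'$. If $m\le j<m'$, it is at most $j\omega_j\le m'\omega_{m'}\le m'\ell_{m'}$.

Since $\sqrt j\le\sqrt m+\sum_{m<i\le j}i^{-1/2}$ and $\omega_j$ is nonincreasing,
\[
\ell_m^p\le\omega_m^p+m^{-1/2}\sum_{m<i\le 2M}i^{-1/2}\omega_i^p .
\]
Sum over $m$, and use $\sum_{m<i}m^{-1/2}\le2\sqrt i$ and \eqref{eq:hardy}. This gives
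\begin{equation}\label{eq:cost}
\sum_{m\le 2M}\ell_m(e)^p\le3\sum_{j\le 2M}\omega_j(e)^p\le3q^p\sum_x\nabla f_x(e)^p,
\end{equation}
which proves the cost bound.

For every $U\subset V$ and $m\le2M$ we have $\sum_{x\in U}\nabla f_x(e)\le\max\{|U|,m\}\,\omega_m(e)$, and $\omega_m\le\ell_m$. Summing along a shortest path between any vertices $a,a'$ gives
\begin{equation}\label{eq:bulk}
\sum_{x\in U}|f_x(a)-f_x(a')|\le\max\{|U|,m\}\,d_{\ell_m}(a,a').
\end{equation}

\paragraph{Step 2: the scales.}
Let $\Lambda=\lceil9^{2p}\rceil$. Start from $\lceil3M/2\rceil$, and repeatedly divide by $\Lambda$ and round down until the value is below $\Lambda$. In increasing order, the resulting integers satisfy
\[
1\le m_1<\Lambda,\qquad\Lambda\le m_{k+1}/m_k\le2\Lambda,\qquad m_K=\lceil3M/2\rceil\le2M .
\]
Write $d_k=d_{\ell_{m_k}}$ and $r_k(x)=r_{\ell_{m_k}}(x,m_k)$, with $r_{K+1}=0$. By \eqref{eq:reg},
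\begin{equation}\label{eq:scales}
9\,d_{k+1}\le d_k\le2\Lambda\,d_{k+1}\qquad(k<K).
\end{equation}
Set $\tau_k=\sum_{j\ge k}r_j$ and $b_k=r_k+r_{k+1}$. With respect to $d_k$, the function $\tau_{k+1}$ is $\frac18$-Lipschitz, and $\tau_k$ is $\frac98$-Lipschitz.

The integer intervals $[m_k,2m_k-1]$ for $k<K$, together with $[m_K,2M]$, are disjoint. Each has $\sum1/m\ge1/4$. On the $k$th interval, \eqref{eq:reg} gives $r_{\ell_m}(x,m)\ge r_k(x)/2$. Therefore
\begin{equation}\label{eq:tau}
\tau_1(x)\le8\,T(x).
\end{equation}

\paragraph{Step 3: the centers.}
For each $k$, scan the vertices in order of nondecreasing $r_k$. When $z$ is scanned, if an existing center $a$ satisfies $d_k(z,a)\le4r_k(z)$, let $\pi_k(z)$ be the first such center. Otherwise make $z$ a center and put $\pi_k(z)=z$. In both cases,
\begin{equation}\label{eq:pi}
d_k(z,\pi_k(z))\le4r_k(z),\qquad r_k(\pi_k(z))\le r_k(z).
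\end{equation}
The \emph{core} of a center $a$ is $Q_k(a)=\{z:d_k(a,z)\le2r_k(a)\}$. It has at least $m_k/2$ vertices by \eqref{eq:balls}. The cores at level $k$ are disjoint, because a center $a'$ chosen after $a$ has $d_k(a,a')>4r_k(a')\ge2r_k(a)+2r_k(a')$.

Every $z\in Q_k(a)$ satisfies $r_k(z)\ge r_k(a)/2$. Otherwise $z$ was scanned before $a$, and $d_k(a,\pi_k(z))\le2r_k(a)+4r_k(z)<4r_k(a)$, so $a$ would not be a center. Also $r_{k+1}(a)\le r_{k+1}(z)+\frac29r_k(a)$ by \eqref{eq:scales}. These facts and the Lipschitz bound on $\tau_k$ give
\begin{equation}\label{eq:core}
b_k(a)\le3\,b_k(z),\qquad\tau_k(z)\le\tfrac{13}4\,\tau_k(a)\qquad(z\in Q_k(a)).
\end{equation}

\paragraph{Step 4: the routes.}
For $x\in V$, put $x_0=x$, $x_k=\pi_k(x_{k-1})$ and $s_k=r_k(x_{k-1})$. By \eqref{eq:pi} and the Lipschitz bound on $\tau_{k+1}$,
\[
\tau_{k+1}(x_k)\le\tau_{k+1}(x_{k-1})+\tfrac12s_k=\tau_k(x_{k-1})-\tfrac12s_k .
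\]
It follows that $\sum_ks_k\le2\tau_1(x)$ and $s_k\le\tau_k(x_{k-1})\le\tau_1(x)$. Since $r_k(x_k)\le s_k$ and $r_{k+1}(x_k)=s_{k+1}$, we obtain
\begin{equation}\label{eq:route}
\sum_{k=1}^Kb_k(x_k)\le4\,\tau_1(x),\qquad\tau_k(x_k)\le\tfrac32\,\tau_1(x).
\end{equation}

Let $S(a)$ consist of $m_K$ vertices nearest to $a$ for $d_K$. Because $f_x$ has width $M$, its mean over any $m_K$ vertices is at most $\frac23f_x(x)$. Telescoping along the route gives
\begin{equation}\label{eq:tele}
\frac{f_x(x)}3\le|f_x(x)-f_x(x_1)|+\sum_{k=1}^{K-1}|f_x(x_k)-f_x(x_{k+1})|+\frac1{m_K}\sum_{z\in S(x_K)}|f_x(x_K)-f_x(z)| .
\end{equation}

\paragraph{Step 5: the charging argument.}
Let $A=\{x:T(x)\le t\}$ and $U_k(a)=\{x\in A:x_k=a\}$. We sum \eqref{eq:tele} over $A$. By \eqref{eq:bulk} with $U=\{x\}$, the first term on the right is at most $4m_1r_1(x)\le4\Lambda\tau_1(x)$.

All vertices of $U_k(a)$ take the same next step. For $k<K$, its $d_k$-length is at most $8\Lambda r_{k+1}(a)$, by \eqref{eq:scales} and \eqref{eq:pi}. For $k=K$, its mean length is $r_K(a)$. So \eqref{eq:bulk} yields
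\begin{equation}\label{eq:sum}
\frac13\sum_{x\in A}f_x(x)\le4\Lambda\sum_{x\in A}\tau_1(x)+8\Lambda\sum_{k=1}^K\ \sum_{a:\,U_k(a)\ne\emptyset}\big(|U_k(a)|+m_k\big)\,b_k(a).
\end{equation}
By \eqref{eq:route}, the terms $|U_k(a)|\,b_k(a)$ add up to at most $4\sum_{x\in A}\tau_1(x)$.

We charge the terms $m_kb_k(a)$ to the cores. If $x\in U_k(a)$ and $z\in Q_k(a)$, then \eqref{eq:core}, \eqref{eq:route} and \eqref{eq:tau} give $\tau_k(z)\le39\,T(x)\le39t$. The cores at each level are disjoint and have at least $m_k/2$ vertices. Hence, by \eqref{eq:core},
\[
\sum_k\ \sum_{a:\,U_k(a)\ne\emptyset}m_kb_k(a)\le6\sum_{z\in V}\ \sum_{k:\,\tau_k(z)\le39t}b_k(z)\le12\sum_{z\in V}\min\{\tau_1(z),39t\}.
\]
For the last inequality, note that the indices in the inner sum, if there are any, form a final segment $k\ge k_0$. That sum is then at most $2\tau_{k_0}(z)$. Substituting into \eqref{eq:sum} and using \eqref{eq:tau} proves \eqref{eq:key}.\qed

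\section{Proof of Theorem~\ref{thm:res}}\label{app:res}

\paragraph{Local resistances.}
Apply Proposition~\ref{prop:key}(a) to a gauge attaining \eqref{eq:holder}. By \eqref{eq:locres} and H\"older's inequality,
\[
\tfrac12W(M)^{1/q}=\av_xf_x(x)\le2p\,\big(\av_xR_M(x)\big)^{1/q}.
\]
For the upper bound, take bumps attaining equality in \eqref{eq:locres}, scaled so that $f_x(x)=J(f_x)=R_M(x)$. Proposition~\ref{prop:key}(b) with $t=\infty$, followed by \eqref{eq:holder}, gives
\[
\av_xR_M(x)\le C\av_xT(x)\le C\,W(2M)^{1/q}\big(\av_xR_M(x)\big)^{1/p}.
\]
Rearranging proves the claim.

\paragraph{Pair resistances.}
Put $M=\lfloor N/2\rfloor$ and $\bar R=\av_{x,y}R(x,y)$. Let $\mu$ be a median of $u=u_{xy}$. Then $(u-\mu)_+$ and $(\mu-u)_+$ are bumps of width $M$ at $x$ and $y$ respectively, each of energy at most $J(u)$. Their heights sum to $1$, so
\[
R(x,y)^{1/q}\le R_M(x)^{1/q}+R_M(y)^{1/q}.
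\]
Hence $\bar R\le C\,W(N)$.

For the lower bound, use again the bumps obtained from a gauge attaining \eqref{eq:holder}. They satisfy $\av_yf_x(y)\le f_x(x)/2$. So \eqref{eq:res} gives
\[
\tfrac14W(M)^{1/q}\le\av_{x,y}\big(f_x(x)-f_x(y)\big)\le2p\,\bar R^{1/q}.
\]
Finally, applying \eqref{eq:res} to $d_\ell(x,\cdot)$ and averaging gives $L(N)\le N^{1/p}\bar R^{1/q}$. Therefore $W(N)-W(M)\le N(2L(N)/N)^q\le2^q\bar R$.\qed

\section{Proof of Theorem~\ref{thm:spike}}\label{app:spike}

Define
\[
\Mod(O)=\min\Big\{\sum_ec_e\rho(e)^p:\ d_\rho(x,x')\ge1\text{ for all distinct }x,x'\in O\Big\},\qquad\kappa(n)=\frac{\E\Mod(O)}n .
\]
The minimum is over length functions $\rho$, and it is nondecreasing in $O$. We show that each of (i)--(iii) is equivalent to $\kappa(n)\to0$. Since $\rho$ may be truncated at $1$, the number $\kappa(n)$ is nonincreasing in $p$. This will give the assertion about larger $p$.

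\paragraph{Conditions (i) and (ii).}
Labels in $[-1,1]$ are $2$-Lipschitz for the optimal $d_\rho$. Comparing $\fhat$ with a $2$-Lipschitz extension gives $J(\fhat)\le2^p\Mod(O)$. By \eqref{eq:norm} and Jensen's inequality, $\spike(O,y)^p\le2J(\fhat)/n$. Hence
\[
\E\max_y\spike(O,y)\le C\,\kappa(n)^{1/p}.
\]
Conversely, use random signs as labels and put $\rho=\E_\sigma\nabla\fhat$. For distinct labels, $d_\rho(x,x')\ge\E|\sigma_x-\sigma_{x'}|=1$. By convexity, $\Mod(O)\le\E_\sigma J(\fhat)$. Summation by parts, the optimality condition off $O$, and $|\fhat|\le1$ give
\[
J(\fhat)\le\sum_{x\in O}\sum_{e\ni x}c_e\nabla\fhat(e)^{p-1}\le C\,n\,\spike(O,\sigma)^{\theta},\qquad\theta=\min\{1,p-1\}.
\]
The last step uses $\nabla\fhat\le2$ if $p\ge2$, and Jensen's inequality if $p<2$. Thus $\kappa(n)\le C(\E\spike(O,\sigma))^\theta$. Since (i) implies (ii), both are equivalent to $\kappa(n)\to0$.

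\paragraph{Condition (iii) implies $\kappa(n)\to0$.}
Take a gauge of range $M$ and cost at most $1$, the bumps of Proposition~\ref{prop:key}(a), and $t>0$. Call $x\in O$ \emph{good} if $T(x)\ge t$ and $f_x\le f_x(x)/2$ on $O\setminus\{x\}$. At most $2M$ vertices have $f_x>f_x(x)/2$. Given $x\in O$, another label falls among them with probability at most $2Mn/N$.

Let $\rho$ be the pointwise maximum of the functions $2\nabla f_x/f_x(x)$ for good $x$, and of the indicator of the edges meeting a label that is not good. Then $\rho$ is feasible for $\Mod(O)$. By \eqref{eq:norm}, each label that is not good contributes at most $1$ to $\sum_ec_e\rho(e)^p$. Each good label contributes at most $(4/t)^pJ(f_x)$. Taking expectations,
\[
\kappa(n)\le\frac{|\{x:T(x)<t\}|}N+\frac{2Mn}N+\Big(\frac{8p}t\Big)^p .
\]
Let $N\to\infty$ and then $t\to\infty$.

\paragraph{The condition $\kappa(n)\to0$ implies (iii).}
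We first show that for every integer $k\ge1$ with $kn\le N$,
\begin{equation}\label{eq:doubling}
\kappa(kn)\le5k\,\kappa(n).
\end{equation}
Let $O'$ be a uniform set of size $kn$. Split it at random into at most $3k$ groups of prescribed sizes at most $\lfloor n/2\rfloor$. The union of two groups is a uniform set of size at most $n$, so its expected modulus is at most $n\kappa(n)$. The maximum of the optimal $\rho$ over all pairs of groups is feasible for $O'$. There are at most $5k^2$ pairs, which proves \eqref{eq:doubling}.

Choose $k\to\infty$ so slowly that $k\kappa(n)\to0$ and $kn\le N$. Let $\rho$ be optimal for $O'$, and for $x\in O'$ put $\phi_{x,O'}=(1-2d_\rho(x,\cdot))_+$. These functions have disjoint supports, so each edge meets at most two of them. Hence
\[
\sum_{x\in O'}\sum_z\phi_{x,O'}(z)\le N,\qquad\sum_{x\in O'}J(\phi_{x,O'})\le2^{p+1}\Mod(O').
\]
Set $f_x=\E[\phi_{x,O'}\mid x\in O']$. Then $f_x(x)=1$. By convexity and \eqref{eq:doubling},
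\[
\av_x\sum_zf_x(z)\le\frac N{kn},\qquad\av_xJ(f_x)\le Ck\,\kappa(n).
\]
Let $M=\lceil N/(n\sqrt k)\rceil$, which is $o(N/n)$. By Markov's inequality, $f_x$ has width $M$ for all but a fraction $k^{-1/2}$ of the vertices. Replace the exceptional $f_x$ by zero.

Proposition~\ref{prop:key}(b) now gives a monotone gauge of range $2M$ and cost at most $\delta=C(k\kappa(n))^{1/p}$, where $0<\delta\to0$. By \eqref{eq:key}, for every $t>0$,
\[
\frac{|\{x:T(x)\le\delta t\}|}N\le k^{-1/2}+C\delta t .
\]
Dividing the gauge by $\delta$ proves (iii).\qed

\section{Proof of Theorem~\ref{thm:uni}}\label{app:uni}

Here the cost of a gauge means $(\sum_m\E\sum_{e\ni o}\ell_m(e)^p)^{1/p}$. For any equivariant family $(f_x)$, mass transport gives
\begin{equation}\label{eq:mtp}
\E\sum_{e\ni o}\sum_x\nabla f_x(e)^p=2\,\E J(f_o).
\end{equation}

\paragraph{Sufficiency.}
Apply the construction of Proposition~\ref{prop:key}(a) to $\ell_1,\dots,\ell_M$. It gives finitely supported functions $f^M_x$, and the proof of \eqref{eq:edge} is unchanged. By \eqref{eq:mtp}, $\E J(f_o^M)$ is bounded in $M$. Fatou's lemma gives $\liminf_MJ(f_o^M)<\infty$ almost surely. Since $f_o^M(o)\to\infty$, the graph is $p$-parabolic.

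\paragraph{Necessity.}
Fix an integer $s$. Let $f_x$ be the unique minimizer of $J$ among functions that equal $1$ at $x$ and vanish outside the graph ball of radius $s$ about $x$. It takes values in $[0,1]$. So it is a bump of a deterministic width $M$, depending on $s$ and the degree bound. By parabolicity and dominated convergence, $\E J(f_o)\to0$ as $s\to\infty$.

Follow the proof of Proposition~\ref{prop:key}(b), with $\omega_j+\eta$ in place of $\omega_j$, where $\eta>0$. This preserves \eqref{eq:reg}, \eqref{eq:bulk} and the first inequality of \eqref{eq:cost}. By Hardy's inequality and \eqref{eq:mtp}, the cost can be made arbitrarily small by taking $s$ large and then $\eta$ small.

The lengths are now bounded above and away from zero, and are determined by neighborhoods of bounded radius. Hence each $r_k$ takes finitely many values, and the rule in Step 3 compares a vertex only with vertices within a bounded graph distance. Break all ties by independent uniform marks. Almost surely there is no infinite descending chain of such comparisons. Indeed, $r_k$ would eventually be constant along it, and the expected number of chains of length $j$ with decreasing marks from a given vertex is at most $A^j/j!$ for some constant $A$. The centers, cores and routes are therefore well defined and equivariant.

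The inequalities of Steps 2--4 are pointwise. Step 5 exchanges sums in three ways: from $x$ to its center $x_k$, from a center $a$ back to $U_k(a)$, and from $a$ to its core. Each exchange is an application of the mass-transport principle. So \eqref{eq:key} holds with expectations at the root in place of sums, and
\[
\P(T(o)\le t)\le C\,\E\min\{T(o),t\}\le Ct .
\]
For each $i\ge1$, choose such a gauge $(\ell^{(i)}_m)$ of cost at most $8^{-i}$, extended by zero beyond its range. Put $\ell_m=\sum_i4^i\ell_m^{(i)}$. This gauge has cost at most $1$. Its depth is at least $4^i$ times that of the $i$th gauge, so $\P(T(o)\le2^i)\le C2^{-i}$ for every $i$. Thus $T(o)=\infty$ almost surely.\qed

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

For each $O$, choose any target $f^*\in\mathcal F_B$ and let $g_O=|\fhat-f^*|$. Then $0\le g_O\le2$ and $g_O$ vanishes on $O$. Since $J(\fhat)\le J(f^*)$, we also have $\|\nabla g_O\|\le2B$. Put $\lambda=nM/N\ge1$ and $\varepsilon=2e^{-\lambda/8}$, and define
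\[
\bar g=\E g_O,\qquad g_x=\E[g_O\mid x\in O],\qquad v=(\bar g-\varepsilon)_+,\qquad f_x=(\bar g-2g_x-\varepsilon)_+ .
\]
Then $f_x\le v$ and $f_x(x)=v(x)$. It suffices to bound $\av_xv(x)$. We use the fact that the moment generating function of a hypergeometric variable is at most that of the corresponding binomial \cite{Hoef}.

\paragraph{Width.}
Fix $z\in V$ and a set $A$ of $M$ vertices. Let $Z=|A\cap O|$, which has mean $\lambda$. By Chernoff's bound,
\[
\frac1M\sum_{x\in A}2g_x(z)=\frac2\lambda\,\E[Zg_O(z)]\ge\bar g(z)-2\,\P(Z<\lambda/2)\ge\bar g(z)-\varepsilon .
\]
So some $x\in A$ has $f_x(z)=0$. Since $A$ was arbitrary, fewer than $M$ of the functions $f_x$ are nonzero at $z$, and $\sum_x\sum_zf_x(z)\le M\sum_zv(z)$. It follows that the vertices $x$ for which $f_x$ is not a bump of width $2M$ carry at most half of $\sum_xv(x)$. By \eqref{eq:locres}, H\"older's inequality and Theorem~\ref{thm:res},
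\begin{equation}\label{eq:risk}
\av_xv(x)\le C\,W(4M)^{1/q}\big(\av_xJ(f_x)\big)^{1/p}.
\end{equation}

\paragraph{Energy.}
Fix an edge $e$, and now let $A=\{x:\nabla f_x(e)\ne0\}$, so that $|A|\le2M$. Put $Z=|A\cap O|$ and $H=\nabla g_O(e)$. Then $\nabla f_x(e)\le\E H+2\,\E[H\mid x\in O]$.

For $x\in A$, conditionally on $x\in O$, the variable $Z-1$ is hypergeometric with mean at most $2\lambda$. Hence $\E[e^{(Z-1)/\lambda}\mid x\in O]\le e^4$. H\"older's inequality then gives
\[
\E[H\mid x\in O]^p\le\E[H^p/Z\mid x\in O]\cdot\E[Z^{q-1}\mid x\in O]^{p-1}\le C\lambda\,\E[H^p/Z\mid x\in O].
\]
The sum of the right side over $x\in A$ is at most $C\lambda(N/n)\,\E H^p=CM\,\E H^p$. Therefore $\sum_x\nabla f_x(e)^p\le CM\,\E H^p$. Multiplying by $c_e/N$ and summing over the edges gives $\av_xJ(f_x)\le CMB^p$. Substituting into \eqref{eq:risk} and using $\bar g\le v+\varepsilon$ completes the proof.\qed

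\end{document}
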